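\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}

\title{The trade-off between the two oracles in saddle-point problems\\
with a small dimension of one group of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex--strongly concave saddle-point problems in which one group of
variables has dimension $n$ and the other has arbitrarily large dimension. The
calls to the first-order oracles of the small and the large group, $N_x$ and
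$N_y$, are counted separately. Suppose that the objective and its minimum over
the small group are both smooth in the large group, with condition number
$\kappa$, and that nothing else is assumed about the coupling. We prove that
every deterministic method needs $N_y(N_x+N_y)=\Omega(n\kappa/\ln^2(n\kappa))$.
We also construct methods with $N_y=\widetilde O(s\sqrt\kappa)$ and
$N_x=\widetilde O(n\sqrt\kappa/s)$ for all $1\le s\le\sqrt{\min\{n,\kappa\}}$.
Together with a recent method of Fomin and Gasnikov, this determines, up to
logarithmic factors, all pairs $(N_x,N_y)$ attainable by deterministic methods.
In particular, about $\sqrt\kappa$ calls in the large group force about
$n\sqrt\kappa$ calls in the small one. If only the minimum is assumed to be
smooth, the new methods still apply, and $N_y(N_x+N_y+n)=\Omega(n\kappa)$ holds
even for randomized methods.

Bibliography: 13 titles.
\end{abstract}

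\section{Introduction}

Saddle-point problems with few variables on one side arise as Lagrangians of
problems with few constraints \cite{Usm,Xu} and in learning with a worst-group
risk \cite{FG}. This paper deals with problems of the form
\begin{equation}\label{problem}
\min_{x\in Q}\max_{y\in\R^m}S(x,y),
\end{equation}
where $Q\subset\R^n$ is a convex body, $n$ is small, $m$ is large, and $S$ is
convex in $x$ and $\mu$-strongly concave in $y$. Put
\[
g(x)=\max_{y\in\R^m}S(x,y),\qquad \varphi(y)=\min_{x\in Q}S(x,y).
\]
Subgradients in $x$ and gradients in $y$ usually have different costs, so their
numbers $N_x$ and $N_y$ are counted separately. Let $L$ be the smoothness
constant in $y$ and $\kappa=L/\mu$. The notation $\widetilde O(\cdot)$ hides
logarithms of the accuracy and of the parameters of the problem. Taken alone,
the small group requires $\widetilde O(n)$ calls and the large group
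$\widetilde O(\sqrt\kappa)$ calls \cite{NY}.

Alkousa, Gasnikov, Gladin, Kuruzov, Pasechnyuk and Stonyakin \cite{src}
proposed two nested schemes for \eqref{problem}. Their first approach applies a
cutting-plane method to $g$ and uses the smoothness of $S(x,\cdot)$. Their
second approach applies an accelerated method to $\varphi$. Its constant $L$
includes a coupling term, which makes $\varphi$ smooth. Each scheme is optimal
for its outer group and pays $\widetilde O(n\sqrt\kappa)$ calls for the inner
one, and the concluding table of \cite{src} shows that neither dominates the
other.

Fomin and Gasnikov \cite{FG} improved the first approach to
$N_y=\widetilde O(n+\sqrt{n\kappa})$ with the same $N_x$. They left the
optimality of this bound open: the lower bounds available to them concern each
group separately. They also obtained better estimates when $S$ is strongly
convex in $x$ and the coupling is weak. For jointly smooth problems in which
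both dimensions are large, tight bounds are given in \cite{Pod}.
Table~\ref{known} collects the estimates relevant here.

\begin{table}[ht]
\centering
\caption{Orders of the numbers of calls; $\Lambda$ is a logarithmic factor.}
\label{known}
\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Method & $N_x$ & $N_y$ & Smooth functions\\ \hline
\cite{src}, first approach & $n\Lambda$ & $n\sqrt\kappa\,\Lambda^2$ & $S(x,\cdot)$\\
\cite{src}, second approach & $n\sqrt\kappa\,\Lambda^2$ & $\sqrt\kappa\,\Lambda$ & $S(x,\cdot)$ and $\varphi$\\
\cite{FG}, Theorem 1 & $n\Lambda$ & $(n+\sqrt{n\kappa})\Lambda$ & $S(x,\cdot)$\\ \hline
Theorem \ref{upper}, $1\le s\le\sqrt{\min\{n,\kappa\}}$ & $n\sqrt\kappa\,\Lambda/s$ & $s\sqrt\kappa\,\Lambda$ & $\varphi$\\ \hline
\end{tabular}
\end{table}

We ask whether one method can have the smaller count of both approaches, and if
not, which pairs $(N_x,N_y)$ are possible. We answer this for deterministic
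methods on the class where $S(x,\cdot)$ and $\varphi$ are both $L$-smooth. Up
to logarithmic factors, the attainable pairs are exactly those with
\begin{equation}\label{region}
N_x\gtrsim n,\qquad N_y\gtrsim\sqrt\kappa,\qquad N_y(N_x+N_y)\gtrsim n\kappa .
\end{equation}
Thus on this class the factor $n\sqrt\kappa$ of the second approach cannot be
reduced without increasing $N_y$, although the same factor in the first
approach could be. Raising $N_x$ from $n$ to $\sqrt{n\kappa}$ saves no
gradients at all. Beyond that point the two counts are exchanged along a
hyperbola. If only $\varphi$ is smooth, we show that the same hyperbola is
optimal for randomized methods as well.

The lower bounds build on the resisting oracle and the maxima of coordinates of
Nemirovsky and Yudin \cite{NY}, on their smoothing by Guzm\'an and Nemirovski
\cite{GN}, and on the adaptive and random constructions of Woodworth and Srebro
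\cite{WS}. The randomized bound also uses an idea from \cite{DGN}: a nonsmooth
function can serve as an inexact oracle for a smooth one. The main difficulty
is that the number of calls is much larger than $n$, so the same $n$
coordinates must be made hard again many times. The upper bound combines a
level-set localizer \cite{LNN}, whose volume is tracked as in \cite{FG}, with a
scheme in the spirit of the intermediate gradient methods \cite{DGNi}.

The paper is organized as follows. Section~\ref{setting} defines the problem
classes and the oracles. Section~\ref{lower} states the lower bounds,
Section~\ref{method} describes the methods, and Section~\ref{frontier} combines
them. The conclusion compares total costs and lists what remains open. The
proofs of the theorems are given in the appendices.

\section{Main results}

\subsection{Problem statement}\label{setting}

Norms without a subscript are Euclidean. A function is $L$-smooth if its
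gradient is $L$-Lipschitz. The \emph{$x$-oracle} returns $S(x,y)$ and a
subgradient $p\in\partial_xS(x,y)$. The \emph{$y$-oracle} returns a
supergradient $q\in\partial_yS(x,y)$. A method chooses each oracle and each
query point of $Q\times\R^m$ from the previous answers, with no other
restriction. It must work for any valid choice of sub- and supergradients. Only
oracle calls are counted.

\begin{assumption}\label{A1}
The function $S$ is convex in $x$ and $\mu$-strongly concave in $y$. The
function $\varphi$ is $L$-smooth, $\kappa=L/\mu\ge2$, and the maximizer $y_*$
of $\varphi$ satisfies $\|y_*\|\le R$. The subgradients returned by the
$x$-oracle satisfy $\|p\|\operatorname{diam}Q\le B$.
\end{assumption}

\begin{assumption}\label{A2}
For every $x\in Q$ the function $S(x,\cdot)$ is $L$-smooth.
\end{assumption}

Let $\mathcal G$ be the class of problems satisfying Assumption~\ref{A1}, and
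let $\mathcal F\subset\mathcal G$ consist of those that also satisfy
Assumption~\ref{A2}. The set $Q$ and the numbers $L,\mu,R,B$ are known to the
method. By the minimax theorem \cite{Sion}, $S_*:=\max\varphi=\min g$.

\begin{definition}
A pair $(\tilde x,\tilde y)$ is an \emph{$\varepsilon$-solution} if
$g(\tilde x)-\varphi(\tilde y)\le\varepsilon$.
\end{definition}

An $\varepsilon$-solution satisfies $\|\tilde y-y_*\|^2\le2\varepsilon/\mu$. We
prove the lower bounds for the distance $\|\tilde y-y_*\|$, so they cover both
this criterion and the distance criterion of \cite{src}.

\subsection{Lower bounds for the product of the two counts}\label{lower}

In this section $Q=[0,1]^n$ and $B\ge4n^{3/2}\mu R^2$. The letter $c$ denotes a
positive absolute constant, and $N_x,N_y\ge1$ are integers.

\begin{theorem}\label{det}
Let $m\ge N_x+5N_y+1$. Suppose that on every problem in $\mathcal F$ a
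deterministic method makes at most $N_x$ calls to the $x$-oracle and at most
$N_y$ calls to the $y$-oracle, and returns $\tilde y$ with
$\|\tilde y-y_*\|\le R/8$. Then
\[
N_y\ge c\sqrt\kappa\qquad\text{and}\qquad
N_y(N_x+N_y)\ge\frac{c\,n\kappa}{\ln^2(n\kappa)} .
\]
\end{theorem}

Informally, the hard function is a maximum of $n$ linear functions of $x$ with
adjustable heights. Every call makes the adversary raise the linear functions
that are active at the query. Only a call to the $y$-oracle reveals a new
direction in $\R^m$. The average height therefore grows like $(N_x+N_y)/n$, and
the condition number needed to hide $y_*$ is $N_y$ times this height. A method
could try to use old directions to make many linear functions active at once.
Weights that depend on the $2$-adic order of the step number prevent this
(Lemma~\ref{sparse}).

\begin{remark}\label{strong}
Theorem~\ref{det} remains true if the $y$-oracle also returns the answer of the
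$x$-oracle. It also remains true if $S$ is required to be strongly convex in
$x$, as in \cite{src}, with a sufficiently small modulus. Since it holds on
$\mathcal F$, it applies to the larger class in which only $S(x,\cdot)$ is
smooth.
\end{remark}

On the class $\mathcal G$ neither the logarithm nor the restriction to
deterministic methods is needed.

\begin{theorem}\label{rand}
Let $m$ be sufficiently large in terms of $n,N_x,N_y$. Suppose that on every
problem in $\mathcal G$ a randomized method makes at most $N_x$ and $N_y$ calls
to the two oracles, and with probability at least $2/3$ returns $\tilde y$ with
$\|\tilde y-y_*\|\le R/3000$. Then
\[
N_y\ge c\sqrt\kappa\qquad\text{and}\qquad N_y(N_x+N_y+n)\ge c\,n\kappa .
\]
\end{theorem}

Here the directions in $\R^m$ are split into layers, and each layer has its own
random key in $\{-1,1\}^n$. Unless the signs of $x$ match the current key, the
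function $S(x,\cdot)$ is nonsmooth and reveals one direction per call. Finding
a key takes $\Omega(n)$ calls and opens only one layer.

\subsection{Methods that exchange one oracle for the other}\label{method}

Now $Q$ is any convex body. A call to the $x$-oracle at $(x_j,y_j)$ gives the
affine function
\[
\psi_j(x)=S(x_j,y_j)+\la p_j,x-x_j\ra\le S(x,y_j).
\]
For the functions stored so far, put $\psi=\max_j\psi_j$ and $H=\min_Q\psi$. By
the minimax theorem there are convex weights $\xi_j$ with
$\sum_j\xi_j\psi_j\ge H$ on $Q$. Concavity in $y$ then gives
\begin{equation}\label{cert}
H\le\varphi(z)\le S_*,\qquad\text{where } z=\sum\nolimits_j\xi_jy_j .
\end{equation}
The objects $\psi,H,z$ are recomputed whenever a new function is stored.

\begin{algo}[parameter $\gamma\in(0,1{]}$]\label{alg}
Call the $x$-oracle at $(x_0,0)$ for any $x_0\in Q$ and store the affine
function. Set $\Delta=(B+LR^2)/2$.
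\begin{enumerate}
\item (New phase.) Set $H_1=H$, $w=z$, $\delta=\gamma\Delta/8$ and $k=0$.
\item (New stage.) Set $H_0=H$, $h=H_0+2\delta$ and $y=z$. Mark $z^+$ as
undefined.
\item Let $x$ be the center of gravity of $K=\{x'\in Q:\psi(x')\le h\}$. Call
the $x$-oracle at $(x,y)$.
\item If $S(x,y)\ge h$, store the affine function (a \emph{cut}).
\item If $S(x,y)<h$, obtain $q$ from the $y$-oracle at $(x,y)$. If $z^+$ is
undefined, set $z^+=y+q/(2L)$. Otherwise replace $w$ by $w+q/(2L\gamma)$ and
increase $k$ by one. In both cases then set $y=(1-\gamma)z^++\gamma w$.
\item If $k>8\kappa\gamma$ or $H\ge H_1+\Delta$, go to step 7. Otherwise go to
step 2 if $H\ge H_0+\delta$, and to step 3 if not.
\item If $\Delta>\varepsilon/(5\kappa)$, halve $\Delta$ and go to step 1.
Otherwise return $\tilde y=z$ and a point $\tilde x$ with
$S(\tilde x,\tilde y)\le\varphi(\tilde y)+\Delta$, found by the
center-of-gravity method.
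\end{enumerate}
\end{algo}

\begin{theorem}\label{upper}
Let $0<\varepsilon\le\mu R^2$ and
$\Lambda=\ln\bigl(\kappa(B+LR^2)/\varepsilon\bigr)$. On the class $\mathcal G$,
Algorithm~\ref{alg} finds an $\varepsilon$-solution with
\[
N_x=O\bigl((n/\gamma+\kappa\gamma)\Lambda\bigr),\qquad
N_y=O\bigl((1/\gamma+\kappa\gamma)\Lambda\bigr).
\]
In particular, for $1\le s\le\sqrt{\min\{n,\kappa\}}$ the choice
$\gamma=s/\sqrt\kappa$ gives $N_x=O(n\sqrt\kappa\,\Lambda/s)$ and
$N_y=O(s\sqrt\kappa\,\Lambda)$.
\end{theorem}

For $s=1$ these are the counts of the second approach of \cite{src}, with one
logarithm removed from $N_x$.

\subsection{The attainable pairs of counts}\label{frontier}

We use two known results.

The first is \cite[Theorem 1]{FG}, stated in our notation. Suppose that
Assumption~\ref{A2} holds, $S$ is convex in $x$ and $\mu$-strongly concave in
$y$, $\|p\|\operatorname{diam}Q\le B$, and the maximizers of $S(x,\cdot)$ have
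norm at most $R'$. Then for $\varepsilon<2B$ a deterministic method finds an
$\varepsilon$-solution with
\[
N_x=O\Bigl(n\ln\frac B\varepsilon\Bigr),\qquad
N_y=O\Bigl((n+\sqrt{n\kappa})\ln\frac B\varepsilon
+\sqrt\kappa\Bigl(1+\ln_+\frac{\mu R'^2}{B}\Bigr)\Bigr).
\]
On $\mathcal F$ one may take $R'=R+\sqrt{2B/\mu}$, because
$g(x)-S(x,y_*)\le g(x)-S_*\le B$.

The second is that minimizing $\|x-\theta\|_\infty$ over $[0,1]^n$, for unknown
$\theta\in\{0,1\}^n$, to accuracy $1/4$ takes $\Omega(n)$ subgradients
\cite{NY}. For $S=\mu R^2\|x-\theta\|_\infty-\frac\mu2\|y\|^2$ the $y$-oracle
carries no information. Hence $N_x=\Omega(n)$ whenever
$\varepsilon\le\mu R^2/4$ and $B\ge\sqrt n\,\mu R^2$.

\begin{corollary}\label{cor}
Let $Q=[0,1]^n$, $B\ge4n^{3/2}\mu R^2$ and $\varepsilon\le\mu R^2/128$. For an
integer $X\ge n$ put
\[
Y(X)=\max\Bigl\{\sqrt\kappa,\ \min\Bigl\{\sqrt{n\kappa},\ \frac{n\kappa}{X}\Bigr\}\Bigr\}.
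\]
On $\mathcal F$, some deterministic method finds an $\varepsilon$-solution with
$N_x=O(X\Lambda)$ and $N_y=O(Y(X)\Lambda)$. Every deterministic method that
finds an $\varepsilon$-solution in all dimensions $m$ with $N_x\le X$ has
$N_y=\Omega\bigl(Y(X)/\ln^2(n\kappa)\bigr)$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{det}. If $X\ge\sqrt{n\kappa}$, apply
Theorem~\ref{upper} with $s=\max\{1,n\sqrt\kappa/X\}$. If $X<\sqrt{n\kappa}$,
then $\kappa>n$, and the method of \cite{FG} has the required counts.
\end{proof}

In the same way, Theorems~\ref{rand} and~\ref{upper} show that $Y(X)$ is the
right answer on $\mathcal G$ for randomized methods, up to the factor
$\Lambda$, when $X\ge\max\{n,\sqrt{n\kappa}\}$ and
$\varepsilon\le10^{-8}\mu R^2$.

\section{Conclusion}

On the class $\mathcal F$, the region \eqref{region} describes, up to
logarithmic factors, everything that a deterministic method can achieve. The
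second approach of \cite{src} lies at one end of its boundary. For
$\kappa\ge n$ the method of \cite{FG} lies at the other end. For $\kappa\le n$,
a method with $N_x=\widetilde O(n)$ needs about $\kappa$ gradients, so it
cannot be accelerated at all.

The points in between matter when the two oracles have different prices. Let a
call to the $x$-oracle cost $1$ and a call to the $y$-oracle cost $\tau$, where
$\max\{1,n/\kappa\}\le\tau\le n$. We have
$N_x+\tau N_y\ge\sqrt{\tau N_y(N_x+N_y)}$. So by Theorem~\ref{det}, and by
Theorem~\ref{upper} with $s=\sqrt{n/\tau}$, the optimal deterministic cost on
$\mathcal F$ is $\sqrt{\tau n\kappa}$ up to logarithms. For $\tau=\sqrt n$ this
is $n^{3/4}\sqrt\kappa$, whereas the bounds for the three earlier methods in
Table~\ref{known} give at least $n\sqrt\kappa$.

The following questions are not settled here.
\begin{itemize}
\item We have no product lower bound for randomized methods on $\mathcal F$.
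The functions in Theorem~\ref{rand} do not satisfy Assumption~\ref{A2}.
\item Our hard functions are nonsmooth in $x$, and we do not control the
Lipschitz constant of $\nabla_yS$ in $x$. The lower bounds therefore do not
exclude better methods that use such a constant directly, as in
\cite[Theorem 4]{FG}.
\item If $\varphi$ is not smooth, Theorem~\ref{det} still applies, but we do
not know whether the hyperbola is attainable.
\item The lower bounds are proved at constant relative accuracy and do not
contain the factor $\ln(1/\varepsilon)$.
\end{itemize}

\appendix

\section{Proof of Theorem \ref{det}}

Put $N=N_x+N_y$ and $T=N_y+1$, so that $T\le2N_y$ and $T\le N$. We may assume
that the method makes exactly $N_y$ calls to the $y$-oracle. We work with a
rescaled problem, whose parameters are fixed in advance:
\[
\mu_0=\frac1{\kappa-1},\qquad A=\frac1{8\mu_0T},\qquad
Q=[0,nA]^n,\qquad \ell=\lceil\log_2(2T)\rceil .
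\]
Let $\nu(t)$ be the largest integer such that $2^{\nu(t)}$ divides $t$. For
$1\le t\le2T$ put
\[
\beta_t=2^{\nu(t)/\ell}\in[1,2].
\]

\paragraph{The family of functions.}
The adversary will choose orthonormal vectors $e_1,\dots,e_{2T}\in\R^m$ and
vectors $0=h_1\le h_2\le\dots\le h_{2T}$ in $\R^n$, ordered coordinatewise.
Write $Ey=(\la e_s,y\ra)_s$. Let $\Sigma_n$ be the probability simplex and
$\bar p=\one/n$. Denote by $C_t$ the set of triples
$(p,u,v)\in\Sigma_n\times\R^{2T}_+\times(-\infty,A]$ such that
\begin{equation}\label{constr}
\beta_r\bigl(v-\la h_r,p\ra\bigr)\le u_s\qquad\text{for all }1\le s\le r\le t .
\end{equation}
Put $C=C_{2T}$ and
\begin{equation}\label{hard}
S(x,y)=\max_{(p,u,v)\in C}\Bigl\{v+\la\bar p-p,x\ra-\tfrac12\|u-Ey\|^2\Bigr\}
-\tfrac{\mu_0}2\|y\|^2 .
\end{equation}
This function is convex in $x$. As a function of $Ey$, the maximum is the
Moreau envelope of a concave function, so it is concave and $1$-smooth. If
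$(p,u,v)$ is any maximizer, then
\begin{equation}\label{answers}
\bar p-p\in\partial_xS(x,y),\qquad \nabla_yS(x,y)=E^\top(u-Ey)-\mu_0y .
\end{equation}
By the minimax theorem,
\begin{equation}\label{phi}
\varphi(y)=\max_{(p,u,v)\in C}\Bigl\{v-nA\|(p-\bar p)_+\|_1-\tfrac12\|u-Ey\|^2\Bigr\}
-\tfrac{\mu_0}2\|y\|^2 ,
\end{equation}
which has the same form. Thus $S(x,\cdot)$ and $\varphi$ are $\mu_0$-strongly
concave and $(1+\mu_0)$-smooth, and $(1+\mu_0)/\mu_0=\kappa$.

\paragraph{The resisting oracle.}
Split the calls into epochs $t=1,\dots,T$. For $t<T$, epoch $t$ ends with the
$t$-th call to the $y$-oracle. Epoch $T$ contains the remaining calls. At the
start of epoch $t$, the vectors $e_1,\dots,e_{t-1}$ and $h_1,\dots,h_t$ have
been chosen.

Given a query $(x,y)$ in epoch $t$, the adversary declares that
$\la e_s,y\ra=0$ for all $s\ge t$. It solves the maximization problem in
\eqref{hard} over $C_t$ instead of $C$. The optimal $u$ is unique, and $u_s=0$
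for $s>t$. With this $u$ fixed, the optimal pairs $(p,v)$ solve a linear
program over the polyhedron
\[
P=\bigl\{(p,v):\ p\in\Sigma_n,\ v\le A,\
\beta_r(v-\la h_r,p\ra)\le\min_{s\le r}u_s\ \text{ for } r\le t\bigr\}.
\]
This polyhedron contains no line, and the adversary takes an optimal vertex. It
answers according to \eqref{hard} and \eqref{answers}.

The value and the subgradient in $x$ do not require $e_t$. At the call to the
$y$-oracle, $e_t$ is chosen orthogonal to $e_1,\dots,e_{t-1}$ and to all points
$y$ queried so far. At the very end, $e_T,\dots,e_{2T}$ are chosen to complete
the orthonormal system, orthogonal to all queried points and to $\tilde y$.
This is possible because $m\ge2T+N+1$. All the declarations are then true.

For a call in epoch $t$, write $d_r=v-\la h_r,p\ra$. We claim that $d_t\le1$.
Indeed, if $u_t>1$, then decreasing both $u_t$ and $v$ by a small amount would
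preserve \eqref{constr} and increase the objective. So $u_t\le1$, and
$d_t\le u_t/\beta_t\le1$.

Let $I_t$ be the union of the supports of $p$ over those calls of epoch $t$ for
which $d_t>1/n$. Set
\[
h_{t+1}=h_t+\tfrac1n\one+\one_{I_t}\quad(t\le T),\qquad
h_t=h_{T+1}\quad(t>T+1).
\]
Every triple chosen in epoch $t$ then satisfies $v\le\la h_r,p\ra$ for all
$r>t$. Since $u\ge0$, it belongs to $C$. It is optimal over $C_t\supset C$, and
hence over $C$. So all the answers are valid for the final function $S$.

\begin{lemma}\label{sparse}
If $d_t>1/n$, then $p$ has at most $k_0=2+\ell+2\ell\log_2(n\kappa)$ nonzero
coordinates.
\end{lemma}

\begin{proof}
Call an index $r\le t$ \emph{tight} if $\beta_rd_r=\min_{s\le r}u_s$. At a
vertex of $P\subset\R^{n+1}$ at least $n+1$ constraints are active. Apart from
the constraints $p_i\ge0$, these can only be $\sum_ip_i=1$, $v\le A$ and the
tight indices. So the size of the support of $p$ exceeds the number of tight
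indices by at most one.

We have $\kappa\ge A\ge d_1\ge\dots\ge d_t>1/n$. Put $\sigma_r=\ell\log_2d_r$.
This sequence is nonincreasing. If $r$ is tight and $r<r'\le t$, then
\[
\beta_rd_r=\min_{s\le r}u_s\ge\min_{s\le r'}u_s\ge\beta_{r'}d_{r'},
\]
that is,
\begin{equation}\label{ruler}
\sigma_r-\sigma_{r'}\ge\nu(r')-\nu(r).
\end{equation}
We show that $\Psi_r=\nu(r)+2\sigma_r$ satisfies $\Psi_r-\Psi_{r'}\ge1$ for
such $r$ and $r'$.
\begin{itemize}
\item If $\nu(r')<\nu(r)$, this follows from $\sigma_r\ge\sigma_{r'}$.
\item If $\nu(r')>\nu(r)$, then \eqref{ruler} gives
$\Psi_r-\Psi_{r'}\ge\nu(r')-\nu(r)\ge1$.
\item If $\nu(r')=\nu(r)$, then $r''=r+2^{\nu(r)}$ lies between $r$ and $r'$,
and $\nu(r'')>\nu(r)$. Applying \eqref{ruler} to $r$ and $r''$ gives
$\sigma_r-\sigma_{r'}\ge\sigma_r-\sigma_{r''}\ge1$.
\end{itemize}
All values $\Psi_r$ lie in an interval of length $\ell+2\ell\log_2(n\kappa)$.
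Hence there are at most $k_0-1$ tight indices.
\end{proof}

\paragraph{The location of the solution.}
Put $\bar h_t=\la h_t,\bar p\ra$. Since $|I_t|\le n$ and
$\sum_t|I_t|\le k_0N$,
\[
\bar h_{2T}\le\min\{2T,\ (k_0+1)N/n\}.
\]
Suppose that one of the two inequalities of the theorem fails, with $c$
sufficiently small. Then $N_y\le n\kappa$, so $k_0=O(\ln^2(n\kappa))$.
Consequently $64T^2\le\kappa$ or $32(k_0+1)TN\le n\kappa$. In both cases
\[
\bar h_{2T}\le\frac{\kappa}{32T}\le\frac A2 .
\]
In particular, all coordinates of all $h_t$ lie in $[0,nA]$. Hence
$\la h_t,p-\bar p\ra\le nA\|(p-\bar p)_+\|_1$. Replacing $(p,v)$ by
$(\bar p,\ v-nA\|(p-\bar p)_+\|_1)$ therefore preserves feasibility and the
objective in \eqref{phi}, so we may take $p=\bar p$ there.

Maximizing over $y$ first gives $y_*=E^\top u/(1+\mu_0)$, where $(u,v)$
maximizes $v-\frac{\mu_0}{2(1+\mu_0)}\|u\|^2$. For a given $v\le A$, the best
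$u$ is
\[
u_s(v)=\max_{r\ge s}\beta_r(v-\bar h_r)_+ .
\]
Each $u_s(v)$ is at most $2A$ and is $2$-Lipschitz in $v$. So the subtracted
term has slope less than $\mu_0\cdot2T\cdot2A\cdot2=1$, and the optimal $v$
equals $A$. Thus $A/2\le u_s\le2A$ for all $s$. The point $\tilde y$ is
orthogonal to $e_{T+1},\dots,e_{2T}$. With $R_0=3A\sqrt T/(1+\mu_0)$ we get
\[
\|y_*\|\le\tfrac{2\sqrt2}3R_0,\qquad \|\tilde y-y_*\|\ge R_0/6 .
\]

\paragraph{Rescaling.}
Consider $aS(nAx,R_0y/R)$ on $[0,1]^n\times\R^m$, where
$a=\mu R^2/(\mu_0R_0^2)$. It has the constants $L$, $\mu$ and $R$. Since
$\mu_0R_0^2\ge9A/32$ and $\|\bar p-p\|\le1$, the norm of a returned subgradient
times $\operatorname{diam}[0,1]^n$ is at most
$a\,nA\sqrt n\le\frac{32}9n^{3/2}\mu R^2<B$. So this problem belongs to
$\mathcal F$, and the error of the method on it is at least $R/6$. This
contradiction proves the theorem. \qed

\medskip
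To justify Remark~\ref{strong}, note that the adversary computes $p$ and the
value at every call. Adding the known term $\frac{\mu_x}2\|x\|^2$ changes
neither the strategy of the adversary nor the fact that $\varphi$ comes from a
Moreau envelope. As $\mu_x\to0$, it changes $y_*$ and the subgradients by
amounts that tend to zero uniformly over the choices of the adversary. The
bounds above on $\|y_*\|$, on the subgradients and on the error all have room
to spare.

\section{Proof of Theorem \ref{rand}}

Put $N=N_x+N_y$ and
\[
W=\min\{N_y,\lfloor60N/n\rfloor\}+1,\qquad D=\lceil2N_y/W\rceil,\qquad
M=2WD\le8N_y .
\]
We construct a problem with condition number at most $C_0WN_y$, where $C_0$ is
an absolute constant, on which the method fails. It follows that
$\kappa<C_0WN_y$, which gives both inequalities of the theorem.

\paragraph{The random function.}
Let $Q=[-1,1]^n$. For each layer $j=1,\dots,2W$, draw a key $\theta_j$
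uniformly from $\{-1,1\}^n$ and directions
$e_{j,1},\dots,e_{j,D}\sim\mathcal N(0,I_m/m)$, all independently. Let $E$ be
the $M\times m$ matrix with rows $e_{j,t}$. For large $m$, with probability at
least $0.99$,
\begin{equation}\label{sv}
\text{all singular values of $E$ lie in $[1/2,2]$.}
\end{equation}
Write $y_{j,t}=\la e_{j,t},y\ra$. Define the following concave functions of
$y$, which we call \emph{pieces}:
\begin{align*}
&\text{main:}&&a_{j,t}=y_{j,t}+22j+t/D,\\
&\text{side:}&&a'_{j,t}=2y_{j,t}+22j+4,\qquad a''_{j,t}=\tfrac12y_{j,t}+22j+4,\\
&\text{far:}&&a_\infty=3000W\sqrt M-5\sqrt{1+\|y\|^2}.
\end{align*}
Let $a(y)$ be the vector of all pieces, and let $\lambda$ range over
probability vectors indexed by the pieces. Denote by $\lambda^{\rm main}$ the
part of $\lambda$ on the main pieces, by $\lambda^{\rm rest}$ the remaining
part, and by $\omega_j$ the total weight of the main pieces of layer $j$. Put
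\begin{gather*}
\Pi(\lambda,x)=\max\Bigl\{\tfrac12\|\lambda^{\rm main}\|^2,\
\Bigl\|x-\sum\nolimits_j\omega_j\theta_j\Bigr\|_\infty\Bigr\}
+\tfrac12\|\lambda^{\rm rest}\|^2,\\
S_0(x,y)=\min_\lambda\bigl\{\la\lambda,a(y)\ra+\Pi(\lambda,x)\bigr\},\qquad
S=S_0-\tfrac{\mu_0}2\|y\|^2,\qquad \mu_0=\frac1{8000WM}.
\end{gather*}
The function $\Pi$ is jointly convex. Hence $S_0$ is convex in $x$ and concave
in $y$. It is also $1$-Lipschitz in $x\in\R^n$. Since
$\sum_j\omega_j\theta_j\in Q$,
\[
\varphi_0(y):=\min_{x\in Q}S_0(x,y)
=\min_\lambda\bigl\{\la\lambda,a(y)\ra+\tfrac12\|\lambda\|^2\bigr\}.
\]
The minimizer $\lambda(y)$ here is the projection of $-a(y)$ onto the simplex,
and $\nabla\varphi_0(y)=\sum_i\lambda_i(y)\nabla a_i(y)$, where $i$ runs over
the pieces. Under \eqref{sv}, the squared norm of the Jacobian of $a$ is at
most $4(1+4+\frac14)+25=46$, and every piece is $5$-smooth. So $\varphi_0$ is
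$51$-smooth, and the condition number is at most $52/\mu_0\le C_0WN_y$.

\paragraph{The location of the solution.}
Assume \eqref{sv}. There is a point $\bar y$ with $E\bar y=200W\one$ and
$\|\bar y\|\le400W\sqrt M$. All pieces are at least $100W$ there, so
$S_*\ge100W-\frac{\mu_0}2\|\bar y\|^2\ge90W$. On the other hand,
$\varphi_0(y)\le a_{j,t}(y)+\frac12\le y_{j,t}+46W$. Hence
\begin{equation}\label{coords}
(y_*)_{j,t}\ge44W+\tfrac{\mu_0}2\|y_*\|^2\qquad\text{for all }j,t .
\end{equation}
Some coordinate $(y_*)_{j,t}$ is at most $2\|y_*\|/\sqrt M$. Therefore
$\|y_*\|\le R_0:=4/(\mu_0\sqrt M)=32000W\sqrt M$.

\paragraph{Live pieces.}
Call a piece \emph{live} at $y$ if it exceeds the smallest piece by at most
$2$. The function $\Pi$ is $1$-Lipschitz in $\lambda$ for the $\ell_1$-norm. So
moving weight from a piece that is not live to the smallest piece strictly
decreases the objective. Thus, for every $x$, the minimum defining $S_0(x,y)$
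may be restricted to live pieces. We need two facts.

(a) \emph{All live main pieces belong to one layer.} If $a_{j,t}$ is live,
comparison with $a'_{j,t}$ and $a''_{j,t}$ gives $-6\le y_{j,t}\le12$. So
$a_{j,t}\in[22j-6,22j+13]$, and these intervals are at distance at least $3$
from each other.

(b) \emph{If \eqref{sv} holds and $\|y\|\ge2R_0$, only $a_\infty$ is live.}
Indeed, $a_\infty<-4\|y\|-2$, while all other pieces are at least $-4\|y\|$.

\paragraph{A protocol that reveals the data gradually.}
Fix the random seed of the method. The protocol keeps a current position
$(j,t)$, initially $(1,1)$. The keys of the layers before $j$ are revealed, and
so are the directions before $(j,t)$ in lexicographic order. The other
directions, including $e_{j,t}$, are \emph{hidden}. Build orthonormal vectors
$\xi_1,\xi_2,\dots$ such that the $k$-th queried point $y$ lies in the span of
$\xi_1,\dots,\xi_k$. At the $k$-th call, with query $(x,y)$, the protocol does
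the following.
\begin{enumerate}
\item It reveals $E\xi_k$, and hence $Ey$.
\item It \emph{inspects} the unrevealed coordinates of $\theta_j$ in decreasing
order of $|x_i|$. It stops when it has met both a coordinate with
$\theta_{j,i}x_i\le0$ and one with $\theta_{j,i}x_i\ge0$, or when the key is
exhausted.
\item This step is made only at a call to the $y$-oracle. If $\theta_j$ is now
fully revealed or $t=D$, the protocol reveals all data of layer $j$ and moves
to $(j+1,1)$; we say that the layer is \emph{completed}. Otherwise it reveals
$e_{j,t}$ and moves to $(j,t+1)$.
\end{enumerate}
Step 1 is also applied to the output $\tilde y$, as a final query. The protocol
aborts if $W$ layers are completed. It also aborts if a query with
$\|y\|<2R_0$ has $|\la e,y\ra|>1/(4D)$ for some hidden direction $e$.

We claim that, under \eqref{sv} and until an abort, valid answers can be
computed from the revealed data. If $\|y\|\ge2R_0$, this follows from (b).
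Otherwise, let $(j,t)$ be the position at the time of the query. Then
$a_{j,t}\le22j+\frac54$. The side pieces with hidden directions, and all pieces
of later layers, are at least $22j+\frac72$, so they are not live.

Suppose first that no main piece of layer $j$ is live, or that $\theta_j$ is
fully revealed. Then the whole function $S_0(\cdot,y)$ is known. At a call to
the $y$-oracle the directions of all live pieces are known as well, so the
supergradient $\sum_i\lambda_i\nabla a_i(y)$ can be computed from a minimizer
$\lambda$.

In the remaining case, by (a), all live main pieces belong to layer $j$. The
inspection has determined indices $i_1$ and $i_2$ at which $\theta_{j,i}x_i$ is
smallest and largest, and $\theta_{j,i_1}x_{i_1}\le0$. For $\lambda$ supported
on live pieces we have
\[
\|x-\omega_j\theta_j\|_\infty\ge\omega_j\ge\tfrac12\|\lambda^{\rm main}\|^2 .
\]
Hence the inequality
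\[
\Pi(\lambda,x')\ge
\max\{\omega_j-\theta_{j,i_1}x'_{i_1},\ \theta_{j,i_2}x'_{i_2}-\omega_j\}
+\tfrac12\|\lambda^{\rm rest}\|^2 ,
\]
which holds for all $x'$, is an equality at $x'=x$. Substituting its right-hand
side for $\Pi$ gives a known convex minorant of $S_0(\cdot,y)$ that is exact at
$x$. This yields the value and a subgradient in $x$. Moreover, the right-hand
side depends on $\lambda^{\rm main}$ only through $\omega_j$. So some minimizer
puts the whole weight $\omega_j$ on a smallest main piece of layer $j$. The
index of this piece is at most $t$, because
$a_{j,t'}-a_{j,t}\ge\frac1D-\frac2{4D}>0$ for $t'>t$. The corresponding
supergradient uses no hidden direction other than $e_{j,t}$. This proves the
claim.

We run the method with the answers computed in this way. After an abort the
oracle answers in any valid way.

\paragraph{An abort is unlikely.}
Each query is determined by the data revealed before it. If $e$ is hidden at
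the $k$-th query, then, conditionally on the past,
$\la e,\xi_k\ra\sim\mathcal N(0,1/m)$. So the sum of $\la e,\xi_k\ra^2$ over
all such pairs $(e,k)$ has expectation at most $M(N+1)/m$. A direction hidden
at the $k$-th query was hidden at all earlier ones, and
$\la e,y\ra^2\le\|y\|^2\sum_{i\le k}\la e,\xi_i\ra^2$. By Markov's inequality,
for large $m$ an abort of the second kind has probability at most $0.01$.

Each inspected coordinate of a key is a fair sign, independent of the past. So
a call inspects at most $3$ coordinates in expectation. With probability at
least $0.9$, at most $30N$ coordinates are inspected in total. In that case the
number of completed layers is at most
\[
\min\{N_y,\ N_y/D+30N/n\}<W ,
\]
since each call to the $y$-oracle completes at most one layer.

Thus, with probability at least $0.88$, \eqref{sv} holds and there is no abort.
Then the $M/2$ directions of the layers $W+1,\dots,2W$ are still hidden at the
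end. If $\|\tilde y\|\ge2R_0$, then $\|\tilde y-y_*\|\ge R_0$. Otherwise, by
\eqref{coords},
\[
\|\tilde y-y_*\|\ge\tfrac12\|E(\tilde y-y_*)\|
\ge\tfrac12\cdot43W\sqrt{M/2}>R_0/3000 .
\]
Averaging over the seed, we find fixed data satisfying \eqref{sv} on which the
method fails with probability at least $0.88$.

Finally, pass to $aS(2x-\one,R_0y/R)$ on $[0,1]^n\times\R^m$, where
$a=\mu R^2/(\mu_0R_0^2)=\mu R^2/(128000W)$. Its subgradients in $x$ have norm
at most $2a\le B/\sqrt n$. If $\kappa\ge C_0WN_y$, this problem belongs to
$\mathcal G$, which is a contradiction. \qed

\section{Proof of Theorem \ref{upper}}

For any $q\in\partial_yS(x,y)$ and any $y'$ we have
\begin{equation}\label{sup}
\varphi(y')\le S(x,y')\le S(x,y)+\la q,y'-y\ra .
\end{equation}
The following lemma is a standard property of inexact oracles; compare
\cite{DGN} and \cite[Theorem 1]{src}.

\begin{lemma}\label{step}
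Let $S(x,y)\le\varphi(y)+\eta$, $q\in\partial_yS(x,y)$ and $y^+=y+q/(2L)$. Then
$\|q-\nabla\varphi(y)\|^2\le2L\eta$, and
$\varphi(y^++b)\ge\varphi(y)-\eta-L\|b\|^2$ for all $b\in\R^m$.
\end{lemma}

\begin{proof}
By smoothness and \eqref{sup}, for all $b'$,
\[
\varphi(y)+\la\nabla\varphi(y),b'\ra-\tfrac L2\|b'\|^2\le\varphi(y+b')
\le\varphi(y)+\eta+\la q,b'\ra .
\]
Taking $b'=(\nabla\varphi(y)-q)/L$ gives the first claim. It implies
$\la\nabla\varphi(y)-q,b'\ra\ge-\eta-\frac L2\|b'\|^2$. Hence
\[
\varphi(y+b')\ge\varphi(y)-\eta+\la q,b'\ra-L\|b'\|^2
\ge\varphi(y)-\eta-L\|b'-q/(2L)\|^2 .\qedhere
\]
\end{proof}

\paragraph{Each phase halves the error.}
We show that if $S_*-H\le2\Delta$ at the start of a phase, then
$S_*-H\le\Delta$ at its end. The hypothesis holds in the first phase, because
$H\ge\varphi(0)-B\ge S_*-LR^2/2-B$. The conclusion is clear if the phase ends
with $H\ge H_1+\Delta$. It remains to consider the case $k>8\kappa\gamma$.

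When $z^+$ is defined in a stage, the point $y$ is still the initial point of
that stage. By \eqref{cert}, $\varphi(y)\ge H_0$ and
$S(x,y)<h\le\varphi(y)+2\delta$. Lemma~\ref{step} gives
$\varphi(z^++b)\ge H_0-2\delta-L\|b\|^2$. Also
$\varphi(y_*+b)\ge S_*-L\|b\|^2$. By concavity, for all $b$,
\begin{equation}\label{mix}
\varphi\bigl((1-\gamma)z^++\gamma y_*+b\bigr)
\ge H_0-2\delta+\gamma(S_*-H_0)-L\|b\|^2 .
\end{equation}
At an update of $w$ we have $y=(1-\gamma)z^++\gamma w$ and
$S(x,y)<H_0+2\delta$. Combine \eqref{sup} and \eqref{mix} with $b=-q/(2L)$:
\[
\gamma\la q,y_*-w\ra\ge\gamma(S_*-H_0)-4\delta+\frac{\|q\|^2}{4L}.
\]
For $w'=w+q/(2L\gamma)$ and $\delta=\gamma\Delta/8$, this reads
\[
L\gamma^2\|w'-y_*\|^2\le L\gamma^2\|w-y_*\|^2-\gamma(S_*-H_0-\Delta/2).
\]
At the start of the phase, strong concavity gives
$\|w-y_*\|^2\le4\Delta/\mu$, so $L\gamma^2\|w-y_*\|^2\le4\kappa\gamma^2\Delta$.
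As long as $S_*-H_0>\Delta$, each update decreases this quantity by more than
$\gamma\Delta/2$. Hence, if $k>8\kappa\gamma$, we had $S_*-H_0\le\Delta$ at
some update. Since $H$ never decreases, $S_*-H\le\Delta$ at the end of the
phase.

\paragraph{The number of calls to the $y$-oracle.}
There are $O(\Lambda)$ phases. Every stage of a phase except the last raises
$H$ by at least $\delta$, so a phase has at most $9/\gamma$ stages. It makes at
most one call per stage to define $z^+$, and at most $8\kappa\gamma+1$ calls to
update $w$. This proves the bound on $N_y$.

\paragraph{The number of calls to the $x$-oracle.}
Every execution of step 3 is followed by a cut or by a call to the $y$-oracle,
so it suffices to count the cuts. At step 3 we always have $h-H>\delta$. Also
$\psi\le H+B$ on $Q$. So $K$ contains a homothetic copy of $Q$ with ratio
$\min\{1,\delta/B\}$, centered at a minimizer of $\psi$. Since
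$\delta\ge\gamma\varepsilon/(80\kappa)$,
\[
0\ge\ln\frac{\operatorname{vol}K}{\operatorname{vol}Q}
\ge-O\bigl(n\Lambda+n\ln(1/\gamma)\bigr).
\]

Within a stage, $K$ only shrinks. A cut that does not end the stage has
$p\ne0$, and it confines $K$ to a half-space whose boundary passes through the
center of gravity. By Gr\"unbaum's theorem \cite{Gr}, this multiplies the
volume by at most $1-1/e$.

Now consider a change of stage. Let $K$, $\psi$, $H$ and $h$ refer to the last
execution of step 3 in the old stage, and let $K'$, $h'$ and $H_0'$ refer to
the start of the new one. Then $K'\subset\{\psi\le h'\}$. By convexity, this
set lies in a homothetic copy of $K$ with ratio
\[
\max\Bigl\{1,\frac{h'-H}{h-H}\Bigr\}\le1+\frac{H_0'-H_0}{\delta}.
\]
Here we used $h-H>\delta$ and the fact that $\delta$ never increases. During a
phase, $H$ grows by at most $2\Delta=16\delta/\gamma$. So the changes of stage
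increase $\ln\operatorname{vol}K$ by at most $16n/\gamma$ per phase. Comparing
these estimates, and allowing one extra cut per stage, we find that there are
$O(n\Lambda/\gamma)$ cuts in total. Step 7 takes $O(n\Lambda)$ further calls.

\paragraph{The accuracy of the output.}
At the end, $S_*-\varphi(\tilde y)\le\Delta\le\varepsilon/(5\kappa)$, so
$\|\nabla\varphi(\tilde y)\|^2\le2L\Delta$. By Lemma~\ref{step}, any
$q\in\partial_yS(\tilde x,\tilde y)$ satisfies $\|q\|^2\le8L\Delta$. Strong
concavity of $S(\tilde x,\cdot)$ gives
\[
g(\tilde x)\le S(\tilde x,\tilde y)+\frac{\|q\|^2}{2\mu}
\le\varphi(\tilde y)+\Delta+4\kappa\Delta\le\varphi(\tilde y)+\varepsilon .
\]
This completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu, First-order methods for problems with $O(1)$ functional
constraints can have almost the same convergence rate as for unconstrained
problems, arXiv:2010.02282.
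\end{thebibliography}

\end{document}
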